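# Rate-distortion laws for mixture Importance Sampling and conditioned random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a moderate or large deviation of the sum of $n$ i.i.d. real variables which have a bounded density and a finite moment generating function near the origin and near the relevant tilt. We find the smallest relative variance attainable by Importance Sampling from a mixture of $M$ product densities. Whenever it diverges, it is equivalent to $\sqrt{\pi/2}\,t_n\sqrt{nD(n^{-1}\log M)}$, where $t_n$ is the tilt and $D$ is Shannon's distortion-rate function of the limiting tilted law. Thus $e^{o(n)}$ components do not improve on the classical scheme, even by a constant factor. We also find, up to a factor $e^{o(n)}$, how many components are needed to approximate in total variation the first $k$ steps of the conditioned walk. When $k/n$ has a limit in $(0,1)$, the exponent is a rate-distortion function with unbiased reproduction. It equals Shannon's function only for Gaussian summands.

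## 1 Introduction and notation

Importance Sampling (IS) estimates a small probability by simulating under a density which favours the event and correcting with likelihood ratios. In the usual test case, $X_1,\dots,X_n$ are i.i.d. with density $p$, centered and with variance 1, and $S_n$ is their sum. The target is the probability $P_n$ of
$$\mathcal E_n:=\{S_n>na_n\}.$$
Let $\mathfrak P_n$ be the law of $X_1^n:=(X_1,\dots,X_n)$ given $\mathcal E_n$, and $\mathfrak p_n$ its density. The IS estimate built from $L$ runs with density $g$ has variance $P_n^2V(g)/L$, where
$$V(g):=\int \frac{\mathfrak p_n^2}{g}-1 .$$

The classical scheme draws i.i.d. tilted summands, and its relative variance $V$ is of order $a_n\sqrt n$. There are two common ways to go beyond independent sampling. One is to adapt the law of each summand to the past. The other is to mix several independent samplers.

Broniatowski and Ritov [5] use both. They approximate the conditional law of a long run $X_1^k$ by a mixture of $M$ adaptively tilted densities, and report a gain $\sqrt{(n-k)/n}$ for a trimmed mean square error. They observe that $M$ has to grow with $k$. This suggests the question treated here: *can mixing alone do the work of adaptation, and with how many components?*

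Let $\mathcal M_k(M)$ be the set of all densities on $\mathbb R^k$ of the form
$$g(x)=\sum_{j=1}^M\alpha_j\prod_{i=1}^kq_{ji}(x_i),$$
with arbitrary probability weights $\alpha_j$ and arbitrary densities $q_{ji}$. Let $P_{n,k}$ be the law of $X_1^k$ given $S_n=na_n$, or given $\mathcal E_n$. We study
$$V_n(M):=\inf_{g\in\mathcal M_n(M)}V(g),\qquad d_n(M):=\inf_{g\in\mathcal M_k(M)}\ \sup_B\Big|P_{n,k}(B)-\int_Bg\Big| .$$

The following hypotheses are in force everywhere. The density $p$ is bounded, and $\Phi(t):=Ee^{tX_1}$ is finite on an open interval $\Theta$ containing 0. The level is $a_n=(\log\Phi)'(t_n)$, where
$$t_n>0,\qquad t_n\to t\in\Theta,\qquad t_n\sqrt n\to\infty. \tag{A}$$
The case $t=0$ is that of moderate deviations, and then $t_n\sim a_n$. The case $t>0$ is that of large deviations. For runs we assume
$$k/n\to\theta\in(0,1],\qquad n-k\to\infty,\qquad t_n\sqrt{n-k}\to\infty\ \text{ if the conditioning is on }\mathcal E_n. \tag{K}$$

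The tilted densities are $f_n(x):=e^{t_nx}p(x)/\Phi(t_n)$ and $f(x):=e^{tx}p(x)/\Phi(t)$. We write $a$, $s^2$ and $h$ for the mean, variance and differential entropy of $f$, and $N:=e^{2h}/(2\pi e)$ for its entropy power. For some $\varepsilon_0>0$ and all large $n$,
$$f_n(x)\le Ce^{\varepsilon_0|x|}f(x),\qquad \int e^{2\varepsilon_0|x|}\,(1+|\log f|)\,f\,dx<\infty. \tag{1}$$
Indeed $|\log f|\le C(1+|x|)$ where $f\ge e^{-|x|}$, and $f|\log f|\le2e^{-|x|/2}$ elsewhere.

The symbol $\Pi_m$ denotes both the density $f_n^{\otimes m}$ and the corresponding law, and $\xi_m(x):=\sum_{i\le m}(x_i-a_n)$. The variable $Z$ is standard normal, with density $\mathfrak n$. Relative entropy is $\mathcal K(\cdot\,|\,\cdot)$, mutual information is $I(\cdot\,;\cdot)$, and logarithms are natural.

### 1.1 From product densities to mixtures

Diaconis and Freedman [8] proved, under regularity conditions, that the law of $X_1^k$ given the sum is close to $\Pi_k$ when $k=o(n)$. They also found the positive limit of the distance when $k/n\to\theta\in(0,1)$. The approximations of [5] and of Broniatowski and Caron [4] reach $k/n\to1$, with dependent coordinates.

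In IS, Ermakov [10] studied i.i.d. sampling for moderate deviations. Finite mixtures of tilted laws go back to Sadowsky and Bucklew [15], where they serve to obtain logarithmic efficiency. Blanchet, Leder and Glynn [3] obtained a bounded relative variance in the large deviation range by state-dependent tilting.

Eldan and Gross [9] and Austin [1] approximate weakly dependent measures by low-complexity mixtures of products. They use a normalized transport distance, which does not detect fluctuations of order $\sqrt n$. Wyner's common information [17] counts product components in a strong metric, but for many independent copies of a fixed pair of variables. We know of no earlier evaluation of $V_n(M)$ or $d_n(M)$ for growing $M$.

### 1.2 Two rate functions

Let $X$ have density $f$. Shannon's distortion-rate function is
$$D(R):=\inf\{E(X-Y)^2:\ I(X;Y)\le R\},\qquad R\ge0 .$$
It is continuous, convex and decreasing, with $D(0)=s^2$. Its inverse $\mathcal R$ is the rate-distortion function. We use
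$$Ne^{-2R}\le D(R)\le s^2e^{-2R},\qquad D(R)\sim Ne^{-2R}\quad(R\to\infty). \tag{2}$$
See Berger [2] for these classical properties. The equivalence holds for every density with finite variance and finite entropy; see Linder and Zamir [14].

For $0<\theta<1$ define also
$$\Gamma(\theta):=\inf\Big\{I(X;Y):\ E[Y\,|\,X]=X,\ \ E(Y-X)^2\le s^2\,\frac{1-\theta}{\theta}\Big\}.$$
A related function for Gaussian sources, with an error which is only required to be uncorrelated with $X$, is studied in [7].

Section 2 deals with runs, under (K). When $\theta<1$, the threshold for $d_n(M)\to0$ is $\log M=k\Gamma(\theta)+o(k)$ (Theorem 7). When $\theta=1$, we find $d_n(M)$ up to $o(1)$ for every sequence $M$ (Theorem 8).

Section 3 deals with IS. Theorem 10 states that
$$V_n(M)\sim\sqrt{\pi/2}\;t_n\sqrt{nD(n^{-1}\log M)}$$
whenever the right side diverges. It also states that $V_n(M)$ is bounded if and only if $M\ge(c\,a_n\sqrt n)^n$ for some $c>0$. Some proofs are deferred to the Appendix.

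## 2 Conditioned random walks

In Sections 2.1 to 2.3, either (K) holds, or $k=n$ and $P_{n,n}:=\mathfrak P_n$. Given integers $M_n\ge1$, put
$$R_n:=k^{-1}\log M_n,\qquad D_n:=D(R_n).$$
All our conclusions can be checked along subsequences. In the proofs we therefore assume that $R_n\to R\in[0,\infty]$.

### 2.1 Three basic lemmas

The first lemma gathers standard consequences of the local limit theorem. Its proof is in the Appendix.

**Lemma 1.**

(a) *One has $\mathfrak p_n=c_n^{-1}\Pi_n\,e^{-t_n\xi_n}\mathbf 1_{\{\xi_n>0\}}$ with $c_n^{-1}\sim t_ns\sqrt{2\pi n}$. Under $\mathfrak P_n$, the variable $t_n\xi_n$ converges in law to a standard exponential.*

(b) *Let $n-m\to\infty$, and also $t_n\sqrt{n-m}\to\infty$ if the conditioning is on $\mathcal E_n$. Then $dP_{n,m}/d\Pi_m$ is a function of $\xi_m$, and uniformly on $\mathbb R^m$*
$$\frac{dP_{n,m}}{d\Pi_m}=\sqrt{\frac n{n-m}}\left(\exp\Big(-\frac{\xi_m^2}{2s^2(n-m)}\Big)+o(1)\right).\tag{3}$$

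(c) *Assume (K) and put $\sigma_n^2:=s^2k(n-k)/n$. Under $P_{n,k}$, the density of $\xi_k/\sigma_n$ converges pointwise to $\mathfrak n$.*

In every case $dP_{n,k}/d\Pi_k=O(\sqrt n)$. Moreover, by (3) and exchangeability, any $m\le2n/3$ coordinates have a bounded density with respect to $\Pi_m$. Cutting a sum in two halves therefore transfers weak laws of large numbers and second moment bounds from $\Pi_k$ to $P_{n,k}$. We call this *halving*.

Let $T_n$ be the set of $x\in\mathbb R^k$ whose empirical measure is within Lévy distance $\varepsilon_n$ of $f$, and which satisfy
$$\sum_i|x_i|\le C_0k,\qquad \Pi_k(x)\le e^{-k(h-\varepsilon_n)},$$
where $C_0:=1+\int|x|f$. By (1) and halving, $P_{n,k}(T_n)\to1$ if $\varepsilon_n\to0$ slowly enough. Fix such a sequence.

The second lemma is a form of the strong converse in source coding.

**Lemma 2.** *Let $0<\varepsilon<1$. There is $\gamma>0$ such that, for large $n$, every Euclidean ball $C$ with squared radius $(1-\varepsilon)kD_n$ satisfies*
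$$\Pi_k(T_n\cap C)\le e^{-k(R_n+\gamma)}.\tag{4}$$

**Proof.** The volume of $C$ is at most $(2\pi e(1-\varepsilon)D_n)^{k/2}$. If $R=\infty$, then (4) follows from (2) and the bound on $\Pi_k$ in $T_n$.

Let $R<\infty$ and suppose that no $\gamma$ works. Along a subsequence there are balls $C$, with centers $y$, such that $\Pi_k(T_n\cap C)\ge e^{-k(R+o(1))}$. Draw $W$ from $\Pi_k$ conditioned on $T_n\cap C$, and draw an independent uniform index $\iota$. Let $\mu_n$ be the law of $(W_\iota,y_\iota)$ and $\nu_n$ that of $y_\iota$. Convexity and superadditivity of relative entropy give
$$\mathcal K(\mu_n\,|\,f_n\otimes\nu_n)\le\frac1k\sum_i\mathcal K(W_i\,|\,f_n)\le\frac1k\mathcal K(W\,|\,\Pi_k)\le R+o(1).$$
The law of $W_\iota$ tends to $f$, because $W\in T_n$. Also $E(W_\iota-y_\iota)^2\le(1-\varepsilon)D_n$. Hence $(\mu_n)$ is tight. By lower semicontinuity, a limit point $(X,Y)$ has $I(X;Y)\le R$ and $E(X-Y)^2\le(1-\varepsilon)D(R)$. This contradicts the definition of $D(R)$, which is positive. ∎

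The third lemma is a weighted form of the soft covering argument of Wyner [17] and Han and Verdú [12]; see also [6]. Let $K(x,dy)=\kappa(x,y)\nu(dy)$ be a Markov kernel on $\mathbb R$, where $\nu$ is a probability measure. For $x\in\mathbb R^k$, let $E_x$ refer to independent $Y_i$ with laws $K(x_i,\cdot)$. Put $\Lambda(x,y):=\prod_i\kappa(x_i,y_i)$.

Let $w(x,y)\ge0$ be, for each $y$, a product of functions of the single coordinates $x_i$. Draw $Y^1,\dots,Y^M$ independently from $\nu^{\otimes k}$, write $\mathbb E$ for their expectation, and set
$$G(x):=E_xw(x,Y),\qquad G_M(x):=\frac1M\sum_{j=1}^Mw(x,Y^j)\Lambda(x,Y^j).$$
If $\Pi_kG_M$ has finite positive mass, its normalization belongs to $\mathcal M_k(M)$.

**Lemma 3.** *One has $\mathbb EG_M=G$. If $E_xw^2<\infty$, then for all $b>0$*
$$\mathbb E|G_M(x)-G(x)|\le2E_x\big[w\mathbf 1_{\{\Lambda>b\}}\big]+\big(b\,E_xw^2/M\big)^{1/2}.$$

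**Proof.** The identity is a change of measure. Split each term of $G_M$ according to whether $\Lambda>b$. The part where $\Lambda>b$ is nonnegative, with mean $E_x[w\mathbf 1_{\{\Lambda>b\}}]$. The other part is an average of $M$ i.i.d. terms with second moment at most $bE_xw^2$. ∎

### 2.2 The sum under a mixture of product densities

On typical conditioned paths, a mixture of $M_n$ products cannot concentrate the sum more than a normal law with variance $kD_n$. The next result makes this precise, down to intervals of bounded length.

**Proposition 4.** *Assume $kD_n\to\infty$. Let $g_n\in\mathcal M_k(M_n)$, let $0<\varepsilon<1/3$, and put $v_n:=(1-3\varepsilon)kD_n$. There are sets $B_n$ with $P_{n,k}(B_n)\to1$ such that, uniformly over bounded intervals $J$,*
$$\int_{B_n}g_n\mathbf 1_{\{\xi_k\in J\}}\le P\big(\sqrt{v_n}\,|Z|\le|J|/2\big)+o(1),\tag{5}$$
$$\int_{B_n}g_n\mathbf 1_{\{\xi_k\in J\}}\le(1+o(1))\,\frac{|J|+\varepsilon}{\sqrt{2\pi v_n}}.\tag{6}$$

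**Proof.** We cut the components into bounded pieces, discard two kinds of pieces, and apply normal approximation to the others. Take $\gamma$ from Lemma 2.

*Cutting.* Partition $\mathbb R^k$ into cubes of side $A$ centered at the points $Aj$, $j\in\mathbb Z^k$. If such a cube meets $T_n$, then $\sum|j_i|\le2C_0k/A$. The number of these cubes is at most
$$e^{2C_0k/\sqrt A}\Big(\sum_{l\in\mathbb Z}e^{-\sqrt A|l|}\Big)^k .$$
Fix $A$ so large that this is at most $e^{k\gamma/2}$.

A product density conditioned on a cube is still a product. Hence on $T_n$ we can write $g_n=\sum_q\alpha_qq$ with $\sum\alpha_q\le1$. Here $q=\otimes_iq_i$ ranges over at most $M_ne^{k\gamma/2}$ product densities, each carried by one cube.

Let $v(q)$ be the sum of the variances of the $q_i$. Let $\chi_q(u):=\prod_i|\hat q_i(u)|$, where $\hat q_i$ is the characteristic function. Put $U:=2\pi/\varepsilon$. Choose $u_0\in(0,U)$ such that $1-\cos z\ge(1-\varepsilon)z^2/2$ for $|z|\le Au_0$. Since $|\hat q_i(u)|^2=\iint\cos(u(x-x'))\,q_i(x)q_i(x')\,dx\,dx'$, we get
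$$\chi_q(u)\le e^{-(1-\varepsilon)v(q)u^2/2},\qquad|u|\le u_0.\tag{7}$$

*Narrow pieces.* Call $q$ narrow if $v(q)<(1-2\varepsilon)kD_n$. In that case let $C(q)$ be the ball with squared radius $(1-\varepsilon)kD_n$ centered at the mean of $q$. It satisfies (4). Under $q$, the squared distance to the center has mean $v(q)$ and variance at most $A^2v(q)$. Chebyshev's inequality gives, uniformly in $q$,
$$q\big(C(q)^c\big)=O\big(1/(kD_n)\big).\tag{8}$$

*Periodic pieces.* Let $c>0$ be a constant to be chosen. Call $q$ periodic if it is not narrow and $\chi_q(u)>e^{-ckD_n}$ for some $u\in[u_0,U]$. For this $u$, choose $y_i$ with $|\hat q_i(u)|=\int\cos(u(x-y_i))\,q_i(x)\,dx$, and put
$$W(x):=\sum_i\big(1-\cos(u(x_i-y_i))\big).$$
Then $E_qW\le-\log\chi_q(u)<ckD_n$ and $\operatorname{Var}_qW\le2E_qW$. So (8) holds when $C(q)$ is the part of the cube of $q$ where $W\le2ckD_n$.

For every $\beta>0$, the integral of $e^{-\beta(1-\cos(u(x-y)))}$ over an interval of length $A$ is at most $C_1\beta^{-1/2}$, where $C_1$ depends only on $A$ and $u_0$. Take $\beta=1/(2cD_n)$. On the cube we have $\mathbf 1_{C(q)}\le e^{k-\beta W}$, so $C(q)$ has volume at most $(eC_1\sqrt{2cD_n})^k$. By (2),
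$$\Pi_k(T_n\cap C(q))\le\big(e^{1-h+\varepsilon_n}C_1s\sqrt{2c}\,\big)^ke^{-kR_n}.$$
Fix $c$ so small that these sets also satisfy (4).

*Conclusion.* Let $B_n$ be $T_n$ with all the sets $C(q)$ removed. The removed part has $\Pi_k$-mass at most $e^{-k\gamma/2}$, so $P_{n,k}(B_n)\to1$. By (8), the narrow and periodic pieces contribute $o(v_n^{-1/2})$ to the left sides of (5) and (6).

Let $q$ be any other piece. By the Berry–Esseen theorem, the distribution function of $\xi_k$ under $q$ is within $O(A/\sqrt{v_n})$ of a normal one with variance $v(q)\ge v_n$. This proves (5).

For (6) we use Selberg's majorant [16]. This is a continuous integrable function $F\ge\mathbf 1_J$ whose Fourier transform vanishes outside $[-U,U]$, and which satisfies $\int F=|J|+2\pi/U$. Fourier inversion and (7) yield
$$q(\xi_k\in J)\le\frac{|J|+\varepsilon}{2\pi}\int_{-U}^U\chi_q(u)\,du\le(|J|+\varepsilon)\Big(\frac1{\sqrt{2\pi v_n}}+Ue^{-ckD_n}\Big).$$
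This proves (6). ∎

### 2.3 Two kernels

The upper bounds come from Lemma 3 with the following kernels. The proofs are in the Appendix. The first kernel is used at finite rates.

**Lemma 5.** *Let $X$ have density $f$, and let $Y^0$ be square integrable with $I(X;Y^0)<R'<\infty$. For $\varepsilon>0$ there is a kernel $K=\kappa\nu$ such that, when $Y$ is drawn from $K(X,\cdot)$,*
$$E(Y-X)^2<E(Y^0-X)^2+\varepsilon,\qquad I(X;Y)\le E\log\kappa(X,Y)<R',$$
$$E\big[e^{\varepsilon_0|X|}\big(Y^2+|\log\kappa(X,Y)|\big)\big]<\infty .$$
*If $E[Y^0\,|\,X]=X$, then also $E[Y\,|\,X]=X$.*

Now draw the input of this kernel from $f_n$. By (1), the variables $X^2$, $Y^2$ and $\log\kappa(X,Y)$ are uniformly integrable in $n$. The weak law of large numbers and Lindeberg's theorem thus apply to the resulting triangular array. In particular
$$P\big(\Lambda>e^{kR'}\big)\to0\tag{9}$$
when $x$ has law $\Pi_k$. By halving, (9) also holds when $x$ has law $P_{n,k}$.

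At high rates a Gaussian kernel suffices. Let $\ell_\varepsilon(z):=e^{-|z|/\varepsilon}/(2\varepsilon)$ and $\psi_\varepsilon:=\ell_\varepsilon*\mathfrak n$. Then $\psi_\varepsilon\to\mathfrak n$ uniformly and in $L^1$ as $\varepsilon\to0$, and
$$\psi_\varepsilon(z)\ge\psi_\varepsilon(0)e^{-|z|/\varepsilon}.\tag{10}$$

**Lemma 6.** *Let $0<\delta_n\to0$ with $\limsup D_n/\delta_n<1$, and let $\varepsilon>0$. For some $c>0$ and all large $n$, there is a sum $G^*$ of $M_n-1$ nonnegative product functions such that*
$$\int\Pi_k\,\Big|G^*-\psi_\varepsilon\big(\xi_k/\sqrt{k\delta_n}\big)\Big|\le e^{-ck}.$$

### 2.4 Long runs

Two laws whose densities with respect to $\Pi_k$ are functions of $\xi_k$ are at the same total variation distance as their images by $\xi_k$. We use this fact, together with Scheffé's lemma, without further mention.

**Theorem 7.** *Assume (K) with $\theta<1$.*

(i) *If $\liminf k^{-1}\log M_n>\Gamma(\theta)$, then $d_n(M_n)\to0$.*

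(ii) *If $\limsup k^{-1}\log M_n<\Gamma(\theta)$, then $\liminf d_n(M_n)>0$.*

**Proof.** Put $v:=s^2(1-\theta)/\theta$. By (3), $P_{n,k}$ is asymptotically proportional to $\Pi_k\exp(-\xi_k^2/(2kv))$.

(i) The errors of an unbiased kernel will play the role of the $n-k$ missing summands. Let $\Gamma(\theta)<R'<\liminf R_n$ and $\varepsilon>0$. Lemma 5 provides a kernel with $E[Y|X]=X$ which satisfies (9) and has $v':=E(Y-X)^2<v+\varepsilon$. Put
$$\beta:=v+\varepsilon-v',\qquad w(x,y):=\exp\big(-\xi_k(y)^2/(2\beta k)\big).$$

Given $x$, the variables $Y_i-x_i$ are independent and centered. Their average conditional variance tends to $v'$ in $\Pi_k$-probability, and their Lindeberg sums tend to 0 in mean. Hence the conditional law of $k^{-1/2}\sum(Y_i-x_i)$ tends to that of $\sqrt{v'}Z$, in probability, for the bounded Lipschitz distance. Therefore
$$G-\sqrt{\frac\beta{v+\varepsilon}}\,\exp\Big(-\frac{\xi_k^2}{2k(v+\varepsilon)}\Big)\to0\quad\text{in }L^1(\Pi_k).$$
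By Lemma 3 with $b=e^{kR'}$ and (9), the same holds for some realization of $G_{M_n}$. Normalizing $\Pi_kG_{M_n}$ shows that $\limsup d_n(M_n)$ is at most the distance between the centered normal laws with variances $(s^{-2}+v^{-1})^{-1}$ and $(s^{-2}+(v+\varepsilon)^{-1})^{-1}$. Let $\varepsilon\to0$.

(ii) Suppose that, along a subsequence, $R_n\to R<\infty$ and some $g_n\in\mathcal M_k(M_n)$ is at distance $o(1)$ from $P_{n,k}$. We show that $\Gamma(\theta)\le R$.

Draw a label $\mathsf j$ with the mixture weights, then $W$ from the component $\mathsf j$, and an independent uniform index $\iota$. The random probability measure $\mu_n:=q_{\mathsf j\iota}$ has as its mean the law of $W_\iota$, which tends to $f$. So $(\mu_n)$ is tight. Along a further subsequence it converges in law to a random probability measure $\mu$ with mean $f$. Given $\mu$, draw $X$ from $\mu$. Then $X$ has density $f$.

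*The information bound.* Let $[\cdot]$ denote quantization by a finite partition of $\mathbb R$ into intervals, and let $H$ be Shannon entropy. The coordinates of $W$ are independent given $\mathsf j$, so
$$H([W])\le\log M_n+k\,EH([\mu_n]).$$
Since $P_{n,k}\le C\Pi_k$ and the one-dimensional marginals of $P_{n,k}$ tend to $f$, we have $H([P_{n,k}])\ge kH([f])-o(k)$. A maximal coupling and Fano's inequality give $H([W])=H([P_{n,k}])+o(k)$. Almost surely $\mu$ does not charge the endpoints of the intervals, so $EH([\mu_n])\to EH([\mu])$. Thus
$$I([X];\mu)=H([f])-EH([\mu])\le R .$$
Refining the partition gives $I(X;\mu)\le R$.

*The variance bound.* Let $\varphi$ be bounded and continuous, and put $F_n(x):=k^{-1/2}\sum_i(\varphi(x_i)-\int\varphi f_n)$. By (3) and the bivariate central limit theorem, $F_n$ is asymptotically centered normal under $P_{n,k}$, with variance
$$\sigma_\varphi^2=\operatorname{Var}\varphi(X)-\theta s^{-2}\operatorname{Cov}(\varphi(X),X)^2 .$$
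The same then holds under $g_n$.

Put $\omega_n:=k^{-1}\sum_i\operatorname{Var}(\varphi(W_i)\,|\,\mathsf j)$. This variable is bounded, and $E\omega_n\to E\operatorname{Var}(\varphi(X)\,|\,\mu)$. For fixed $u$, conditional independence gives
$$\big|E[e^{iuF_n(W)}\,|\,\mathsf j]\big|=e^{-u^2\omega_n/2}+o(1),$$
uniformly in $\mathsf j$. Hence
$$e^{-u^2\sigma_\varphi^2/2}\le1-\frac{u^2}2E\operatorname{Var}(\varphi(X)\,|\,\mu)+C_\varphi u^4 .$$
Letting $u\to0$ gives $E\operatorname{Var}(\varphi(X)\,|\,\mu)\le\sigma_\varphi^2$, that is,
$$\operatorname{Cov}(\varphi(X),X)^2\le\frac{s^2}\theta\operatorname{Var}E[\varphi(X)\,|\,\mu].\tag{11}$$

*The unbiased reproduction.* By (11), the map
$$E[\varphi(X)\,|\,\mu]-E\varphi(X)\ \longmapsto\ \operatorname{Cov}(\varphi(X),X)$$
is a well defined linear form, of norm at most $s/\sqrt\theta$, on a subspace of $L^2$. By the Riesz theorem there is a centered function $Y_0$ of $\mu$ such that $EY_0^2\le s^2/\theta$ and $E[Y_0\varphi(X)]=E[(X-a)\varphi(X)]$ for all bounded continuous $\varphi$. Then $Y:=a+Y_0$ satisfies
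$$E[Y\,|\,X]=X,\qquad E(Y-X)^2=EY_0^2-s^2\le v,\qquad I(X;Y)\le I(X;\mu)\le R .$$
So $\Gamma(\theta)\le R$. ∎

We turn to the regime $k/n\to1$ of [5]. Define
$$\Delta(\tau):=\sup_{z\ge0}\big\{P(|Z|\le z)-P(\tau|Z|\le z)\big\}.$$
This function vanishes for $\tau\le1$. For $\tau\ge1$ it is the total variation distance between the laws of $Z$ and $\tau Z$. It tends to $\Delta(\infty):=1$.

**Theorem 8.** *Assume (K). For any sequence $M_n$, put*
$$\tau_n^2:=\frac n{n-k}\cdot\frac{D(k^{-1}\log M_n)}{s^2}.$$
*Then $d_n(M_n)\ge\Delta(\tau_n)-o(1)$. If $\theta=1$, or if $\log M_n=o(n)$, then*
$$d_n(M_n)=\Delta(\tau_n)+o(1).$$

**Proof.** We may assume that $\tau_n\to\tau\in[0,\infty]$. Note that $kD_n=\tau_n^2\sigma_n^2$ and $\sigma_n\to\infty$.

The lower bound is trivial if $\tau\le1$. Otherwise, compare the probabilities of $B_n\cap\{|\xi_k|\le z\sigma_n\}$ under $P_{n,k}$ and under a mixture. Lemma 1(c) and (5) give
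$$\liminf d_n(M_n)\ge P(|Z|\le z)-P\big(\sqrt{1-3\varepsilon}\,\tau|Z|\le z\big).$$
Let $\varepsilon\to0$ and optimize in $z$.

If $\theta<1$ and $\log M_n=o(n)$, then $\tau^2=1/(1-\theta)$. The single product $\Pi_k$ attains $\Delta(\tau)$ in the limit.

Let $\theta=1$. The upper bound is trivial if $\tau=\infty$. Otherwise take $\tau'>\max(\tau,1)$, and apply Lemma 6 with $\delta_n:=\tau'^2\sigma_n^2/k\to0$. We have $\sigma_n=o(\sqrt k)$. So, by the local limit theorem (15) below, $\Pi_k\psi_\varepsilon(\xi_k/(\tau'\sigma_n))$ has mass of order $\sigma_n/\sqrt k$, which is much larger than $e^{-ck}$. After normalization, it gives $\xi_k/\sigma_n$ the limiting density $\psi_\varepsilon(\cdot/\tau')/\tau'$. Hence $\limsup d_n(M_n)$ is at most the distance between this density and $\mathfrak n$. Let $\varepsilon\to0$, and then $\tau'\downarrow\max(\tau,1)$. ∎

**Remark.** When $\theta<1$ and $\log M_n=o(n)$, the limit of $d_n(M_n)$ is the one found in [8] for a single product. When $\theta=1$, Theorem 8 and (2) show that $d_n(M_n)\to0$ if and only if
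$$\log M_n\ge\frac k2\log\frac{nN}{(n-k)s^2}-o(k).$$
When $\theta<1$ and the rate lies strictly between 0 and $\Gamma(\theta)$, we do not determine the limit of $d_n$.

Theorem 8 might suggest that the threshold in Theorem 7 is Shannon's rate $\mathcal R((1-\theta)s^2)$. The next result, proved in the Appendix, shows that this characterizes the normal law.

**Proposition 9.** *For $0<\theta<1$,*
$$0<\mathcal R\big((1-\theta)s^2\big)\le\Gamma(\theta)\le\frac12\log\frac1{1-\theta}.$$
*The last two inequalities are equalities if $p$ is normal. Otherwise both are strict.*

## 3 Mixtures as Importance Sampling schemes

In this section $k=n$.

### 3.1 The classical scheme

Let $g=\Pi_nF/\int\Pi_nF$ for a positive function $F$. By Lemma 1(a),
$$V(g)+1=\frac{\int\Pi_nF}{c_n}\;E_{\mathfrak P_n}\Big[\frac{e^{-t_n\xi_n}}F\Big],\qquad E_{\mathfrak P_n}e^{-t_n\xi_n}\to\frac12.\tag{12}$$
Taking $F=1$ gives the relative variance of the classical scheme,
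$$V(\Pi_n)\sim\sqrt{\pi/2}\;t_ns\sqrt n.\tag{13}$$
The constant stated in [5] is twice as large, because the last limit in (12) is taken there to be 1.

### 3.2 Asymptotic efficiency of the best mixture

**Theorem 10.** *For any sequence $M_n\ge1$, put $\lambda_n:=t_n\sqrt{nD(n^{-1}\log M_n)}$.*

(i) *If $\lambda_n\to\infty$, then $V_n(M_n)\sim\sqrt{\pi/2}\;\lambda_n$.*

(ii) *The sequence $V_n(M_n)$ is bounded if and only if $\lambda_n$ is bounded, that is, if and only if $M_n\ge(c\,a_n\sqrt n)^n$ for some $c>0$.*

**Proof.** *Lower bound in (i).* Since $t_n$ is bounded, $nD_n\to\infty$. Let $g_n\in\mathcal M_n(M_n)$, take $B_n$ from Proposition 4, and put $\phi:=e^{-t_n\xi_n}\mathbf 1_{\{\xi_n>0\}}$. By the Cauchy–Schwarz inequality,
$$\Big(\int_{B_n}\mathfrak p_n\phi\Big)^2\le\big(V(g_n)+1\big)\int_{B_n}g_n\phi^2 .$$
The left side tends to $1/4$. Since $\phi^2=\int_0^\infty2t_ne^{-2t_nz}\mathbf 1_{\{0<\xi_n<z\}}\,dz$, the bound (6) gives
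$$\int_{B_n}g_n\phi^2\le(1+o(1))\,\frac{1+2\varepsilon t_n}{2\lambda_n\sqrt{2\pi(1-3\varepsilon)}} .$$
Letting $\varepsilon\to0$, we obtain $\liminf V_n(M_n)/\lambda_n\ge\sqrt{\pi/2}$.

*Upper bound when $R=0$.* This is (13).

*Upper bound when $0<R<\infty$.* We decompose $\Pi_n$ approximately into products, and tilt each of them back towards the hyperplane $\xi_n=0$. This leaves the density almost unchanged near the hyperplane, and it reduces the total mass.

Let $\varepsilon>0$. By continuity of $D$ and Lemma 5, there is a kernel with $E(Y-X)^2\le D(R)+\varepsilon$ which satisfies (9) for some $R'<R$. Let $\beta$ be the slope of the linear regression of $X$ on $Y$, and let $d$ be its residual variance. Then $d\le D(R)+\varepsilon$. Also $d>0$, because $I(X;Y)<\infty$.

Let $e_n$ be the mean of $Y$ when the input has density $f_n$. For $B>0$ put
$$\zeta:=\frac{\xi_n(x)}{\sqrt n},\qquad\eta:=\frac\beta{\sqrt n}\sum_i(y_i-e_n),\qquad w(x,y):=\mathbf 1_{\{|\eta|\le B\}}\,e^{-\eta\zeta/d}.$$
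For fixed $y$, this is a product function of $x$.

When $x$ has law $\Pi_n$, the pair $(\zeta,\eta)$ converges in law to $(\eta_\infty+\sqrt dZ,\eta_\infty)$. Here $\eta_\infty$ is centered normal with variance $s^2-d$, and is independent of $Z$. Moreover $Ew^2\le Ee^{2B|\zeta|/d}=O(1)$. Hence
$$\limsup\int\Pi_nG\le Ee^{-\eta_\infty(\eta_\infty+\sqrt dZ)/d}=Ee^{-\eta_\infty^2/(2d)}=\frac{\sqrt d}s.\tag{14}$$

When $x$ has law $\mathfrak P_n$, Lemma 1(a) shows that $\zeta\to0$ in probability. Halving gives $E\eta^2\le C$, with $C$ independent of $B$. Since
$$|G(x)-1|\le E_x\mathbf 1_{\{|\eta|>B\}}+e^{B|\zeta|/d}-1,$$
we obtain $\limsup E_{\mathfrak P_n}\min(1,|G-1|)\le C/B^2$.

Let $G^*:=G_{M_n-1}$. On $\{|\zeta|\le1\}$ the weight $w$ is at most $e^{B/d}$. So Lemma 3 and (9) give
$$\mathbb E\,E_{\mathfrak P_n}\min(1,|G^*-G|)\to0.$$
By (14) and Markov's inequality, the event $\int\Pi_nG^*\le(1+\varepsilon)\sqrt d/s$ has probability bounded away from 0. We may thus choose realizations in this event for which
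$$\limsup E_{\mathfrak P_n}\min(1,|G^*-1|)\le C/B^2 .$$

Use (12) with $F:=G^*+\varepsilon$. This adds one defensive component in the sense of Hesterberg [13], so the sampling density lies in $\mathcal M_n(M_n)$. Since $1/F\le1+\varepsilon^{-1}\min(1,|G^*-1|)$, we get
$$\limsup\frac{V_n(M_n)}{t_ns\sqrt{2\pi n}}\le\Big((1+\varepsilon)\frac{\sqrt{D(R)+\varepsilon}}s+\varepsilon\Big)\Big(\frac12+\frac C{\varepsilon B^2}\Big).$$
Let $B\to\infty$, and then $\varepsilon\to0$.

*Upper bound when $R=\infty$.* Take $G^*$ from Lemma 6 with $\delta_n:=(1+\varepsilon)D_n$. Put
$$b_n:=\sqrt{n\delta_n},\qquad G:=\psi_\varepsilon(\xi_n/b_n),\qquad F:=G^*+1/n.$$
Then $b_n=o(\sqrt n)$ and $t_nb_n=\sqrt{1+\varepsilon}\,\lambda_n\to\infty$. The local limit theorem (15) gives $\int\Pi_nF\sim b_n/(s\sqrt{2\pi n})$. So the first factor in (12) is equivalent to $t_nb_n$.

Next, $1/F\le1/G+n^2|G^*-G|$. The second term has $\mathfrak P_n$-expectation $O(n^{5/2}e^{-cn})$. By (10) and Lemma 1(a),
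$$E_{\mathfrak P_n}\frac{e^{-t_n\xi_n}}G\le\frac1{\psi_\varepsilon(0)}E_{\mathfrak P_n}\exp\Big(-t_n\xi_n\Big(1-\frac1{\varepsilon t_nb_n}\Big)\Big)\to\frac1{2\psi_\varepsilon(0)} .$$
Hence $\limsup V_n(M_n)/\lambda_n\le\sqrt{1+\varepsilon}/(2\psi_\varepsilon(0))$. This bound tends to $\sqrt{\pi/2}$ as $\varepsilon\to0$, which completes the proof of (i).

(ii) By (2), $\lambda_n$ is of exact order $a_n\sqrt n\,M_n^{-1/n}$. This gives the last equivalence. If $\lambda_n$ is unbounded, then so is $V_n(M_n)$, by (i) along a subsequence.

Conversely, suppose that $\lambda_n$ is bounded and that $V_n(M_n)\to\infty$ along a subsequence. Choose $l_n\to\infty$ with $l_n=o(V_n(M_n))$ and $l_n=o(t_n\sqrt n)$, and put $M_n':=\lceil(t_n\sqrt n/l_n)^n\rceil$. The corresponding $\lambda_n'$ is of exact order $l_n$, so eventually $M_n'\le M_n$. Then (i) gives $V_n(M_n)\le V_n(M_n')=O(l_n)$, a contradiction. ∎

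### 3.3 The choice of $M$

If $\log M_n=o(n)$, then $V_n(M_n)\sim V(\Pi_n)$. The classical scheme is thus asymptotically optimal, constant included, among all subexponential mixtures of product densities. Multiplying its variance by a fixed $\rho\in(0,1)$ takes $\exp\big(n\mathcal R(\rho^2s^2)+o(n)\big)$ components. For normal summands, Theorem 10(i) reads
$$V_n(M_n)\sim\sqrt{\pi/2}\;a_n\sqrt n\;M_n^{-1/n}.$$

Now let $k/n\to1$ and $t_n\sqrt{n-k}\to\infty$. A mixture of products achieves the gain $\sqrt{(n-k)/n}$ considered in [5] exactly at
$$\log M=\frac n2\log\frac{nN}{(n-k)s^2}+o(n).$$
So mixing can replace adaptation, but only with a superexponential number of components. The random mixtures built above serve to show that the lower bounds are exact. They are not proposed as algorithms.

## 4 Appendix

### 4.1 Proof of Lemma 1

Let $r_m$ be the density of $\xi_m$ under $\Pi_m$. Since $p$ is bounded, $\int f_n^{1+\delta}$ is bounded for some $\delta\in(0,1)$ and large $n$. By the Hausdorff–Young inequality, $\int|\hat f_n|^{1+1/\delta}$ is bounded too. Also $f_n\to f$ in $L^1$, so $|\hat f_n|$ is eventually bounded away from 1 outside any fixed neighborhood of 0. The variances converge and the third absolute moments are bounded.

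The Fourier proof of the local limit theorem [11, Section XV.5] therefore applies. For $m=m_n\to\infty$ it gives
$$\sup_z\Big|s\sqrt m\;r_m(z)-\mathfrak n\Big(\frac z{s\sqrt m}\Big)\Big|\to0.\tag{15}$$

The formula for $\mathfrak p_n$ holds with $c_n=t_n^{-1}\int_0^\infty e^{-z}r_n(z/t_n)\,dz$. Under $\mathfrak P_n$, the variable $t_n\xi_n$ has density $e^{-z}r_n(z/t_n)/(t_nc_n)$ on $z>0$. So (a) follows from (15) and (A).

For the two conditionings, Bayes' formula expresses $dP_{n,m}/d\Pi_m$ respectively as
$$\frac{r_{n-m}(-\xi_m)}{r_n(0)}\qquad\text{and}\qquad\frac1{t_nc_n}\int_0^\infty e^{-z}\,r_{n-m}\Big(\frac z{t_n}-\xi_m\Big)dz .$$
Then (b) follows from (15) and the uniform continuity of $\mathfrak n$.

By (3) and (15), the density in (c) at the point $z$ equals
$$\Big(\mathfrak n\big(z\sqrt{1-k/n}\big)+o(1)\Big)\Big(e^{-kz^2/(2n)}+o(1)\Big),$$
which tends to $\mathfrak n(z)$. ∎

### 4.2 Proof of Lemma 5

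Let $K^0(x,\cdot)$ be the law of $Y^0$ given $X=x$, and let $\nu^0$ be the law of $Y^0$. Take $K(x,\cdot):=K^0(x,\cdot)$ for $|x|\le A$, and let $K(x,\cdot)$ be the law of $x+Z$ otherwise. Put $\nu:=(1-\alpha)\nu^0+\alpha\mathfrak n$. Then
$$\mathcal K(K(x,\cdot)\,|\,\nu)\le\begin{cases}\mathcal K(K^0(x,\cdot)\,|\,\nu^0)-\log(1-\alpha),&|x|\le A,\\[2pt] x^2/2-\log\alpha,&|x|>A.\end{cases}$$
The integral of the left side against $f$ is $E\log\kappa(X,Y)$, which is at least $I(X;Y)$. Choose $\alpha$ small and then $A$ large. This integral is then below $R'$, and the mean square error has increased by at most $P(|X|>A)<\varepsilon$. Unbiasedness is preserved.

The integrability statement follows from (1), from the display above, and from
$$\int|\log\kappa(x,y)|\,K(x,dy)\le\mathcal K(K(x,\cdot)\,|\,\nu)+2/e.\qquad∎$$

### 4.3 Proof of Lemma 6

Here $R_n\to\infty$. By (2), there is $\gamma>0$ with $\frac12\log(N/\delta_n)\le R_n-3\gamma$ for large $n$.

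We first choose a density $\rho$ such that $\log\rho$ is Lipschitz and $-\int f\log\rho\le h+\gamma$. Take $\rho:=(1-\alpha)f*\ell_\delta+\alpha\ell_1$, whose logarithm is Lipschitz. We have $-\log\rho(x)\le|x|+\log(2/\alpha)$, and $f*\ell_\delta\to f$ almost everywhere as $\delta\to0$. By Fatou's lemma,
$$\limsup_{\delta\to0}\Big(-\int f\log\rho\Big)\le h-\log(1-\alpha).$$
So small $\alpha$ and $\delta$ will do.

Apply Lemma 3 with $\nu(dy)=\rho(y)dy$, with the kernel $Y_i=x_i+\sqrt{\delta_n}Z_i$ for independent standard normal $Z_i$, and with $w(x,y):=\ell_\varepsilon(\xi_k(y)/\sqrt{k\delta_n})$. Then $w$ is bounded and $G=\psi_\varepsilon(\xi_k/\sqrt{k\delta_n})$. Moreover
$$\frac1k\log\Lambda\le-\frac12\log(2\pi\delta_n)-\frac1{2k}\sum_iZ_i^2-\frac1k\sum_i\log\rho(x_i)+\frac{C\sqrt{\delta_n}}k\sum_i|Z_i| .$$

Let $x$ have law $\Pi_k$. Since $|\log\rho(x)|\le C(1+|x|)$, Chernoff's bound applies to each sum, uniformly in $n$ by (1). Outside an event of exponentially small probability we obtain
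$$\frac1k\log\Lambda\le\frac12\log\frac N{\delta_n}+2\gamma\le R_n-\gamma .$$
Take $b=e^{k(R_n-\gamma)}$ and $M=M_n-1$ in Lemma 3, and integrate against $\Pi_k$. The expectation of $\int\Pi_k|G_M-G|$ is exponentially small, so some realization of $G_M$ can serve as $G^*$. ∎

### 4.4 Proof of Proposition 9

Put $d:=(1-\theta)s^2$ and $v:=d/\theta$. Then $\mathcal R(d)>0$, since $d<s^2$.

The choice $Y=X+\sqrt vZ$ and the maximum entropy property of the normal law give
$$\Gamma(\theta)\le I(X;Y)\le\frac12\log\frac{s^2+v}v=\frac12\log\frac1{1-\theta}.$$
The second inequality is strict unless $Y$ is normal, that is, unless $f$, and hence $p$, is normal.

If $Y$ is admissible for $\Gamma(\theta)$, then $\hat X:=a+\theta(Y-a)$ satisfies
$$E(X-\hat X)^2\le(1-\theta)^2s^2+\theta^2v=d .$$
So $\mathcal R(d)\le\Gamma(\theta)$. In the normal case $N=s^2$, and (2) gives equality throughout.

Suppose finally that $\mathcal R(d)=\Gamma(\theta)$. The infimum defining $\Gamma(\theta)$ is attained. Indeed, admissible pairs are bounded in $L^2$, so the constraints pass to weak limits, and $I$ is lower semicontinuous. Let $\hat X$ correspond to a minimizer, and let $\nu$ be its law.

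Let $-\beta<0$ be a subgradient of the convex function $\mathcal R$ at $d$. Then $\hat X$ minimizes $I(X;Y)+\beta E(X-Y)^2$ over all $Y$. For any kernel $K$, the mutual information is at most $\int\mathcal K(K(x,\cdot)\,|\,\nu)f(x)\,dx$, with equality for the kernel of $\hat X$. The Gibbs variational principle therefore shows that, for $f$-almost every $x$, the law of $\hat X$ given $X=x$ is proportional to $e^{-\beta(x-y)^2}\nu(dy)$.

The function $\Psi(z):=\log\int e^{zy-\beta y^2}\nu(dy)$ is real analytic on $\mathbb R$. On a set of positive Lebesgue measure,
$$\Psi'(2\beta x)=E[\hat X\,|\,X=x]=a+\theta(x-a).$$
Hence $\Psi$ is quadratic. It follows that $\nu$ is normal, and that $\hat X-\theta X$ is normal and independent of $X$. Dividing characteristic functions shows that $X$ is normal. ∎

## References

[1] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56(3):459–499, 2020.

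[2] T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

[3] J. H. Blanchet, K. Leder and P. W. Glynn. Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008*, 227–248. Springer, 2009.

[4] M. Broniatowski and V. Caron. Long runs under a conditional limit distribution. *Ann. Appl. Probab.*, 24(6):2246–2296, 2014.

[5] M. Broniatowski and Y. Ritov. Importance Sampling for rare events and conditioned random walks. arXiv:0910.1819, 2009.

[6] P. Cuff. Distributed channel synthesis. *IEEE Trans. Inform. Theory*, 59(11):7071–7096, 2013.

[7] M. S. Derpich, J. Østergaard and G. C. Goodwin. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. arXiv:0801.1703, 2008.

[8] P. Diaconis and D. A. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.*, 1(4):381–410, 1988.

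[9] R. Eldan and R. Gross. Decomposition of mean-field Gibbs distributions into product measures. *Electron. J. Probab.*, 23, 2018.

[10] M. Ermakov. Importance sampling for simulations of moderate deviation probabilities of statistics. *Statist. Decisions*, 25(4):265–284, 2007.

[11] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Second edition. Wiley, 1971.

[12] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39(3):752–772, 1993.

[13] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37(2):185–194, 1995.

[14] T. Linder and R. Zamir. On the asymptotic tightness of the Shannon lower bound. *IEEE Trans. Inform. Theory*, 40(6):2026–2031, 1994.

[15] J. S. Sadowsky and J. A. Bucklew. On large deviations theory and asymptotically efficient Monte Carlo estimation. *IEEE Trans. Inform. Theory*, 36(3):579–588, 1990.

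[16] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12(2):183–216, 1985.

[17] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21(2):163–179, 1975.
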